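\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Quantum Filtering without Memory]{A Cube-Root Law for Quantum Filtering without Memory:\\ Counting Measurements, Back-Action and Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belavkin's diffusive and counting filters measure the output field at the instant it is emitted. We find, up to logarithms, what this costs in a time-invariant linear Gaussian model. One oscillator, observed through a position channel and a momentum channel, is displaced by a planar Brownian motion which must be tracked on $[0,T]$. Every adaptive combination of beam splitters, local oscillators, homodyne detectors and photon counters has time-averaged mean square error at least $c(T/\log^5T)^{1/3}$, where $c$ depends only on the coupling. Homodyne detection achieves $O(T^{1/3})$, whereas a known lossless detector containing one noiseless oscillator keeps the error bounded. This gives a quantum LQG problem whose long-run cost is finite under a nondemolition observation but infinite under every memoryless one. If finitely many noisy oscillators are added, with self-adjoint linear couplings and no Hamiltonian, the error is still at least $c(T/\log^6T)^{1/5}$, with $c$ depending on the system.
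\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Experiments can now cancel the back-action of a continuous measurement by passing the probe light through a second quantum system \cite{Mol}. It is natural to ask whether such a system is indispensable, or whether ordinary detectors with sufficiently clever classical feedback could replace it.

The question can be posed exactly in Belavkin's eventum mechanics \cite{Bel07}. Its nondemolition principle admits any commutative record compatible with the future of the system. Its filtering and Bellman equations concern two special kinds of record, diffusive and counting \cite{Bel92,Bel07}, in which each increment of the output is measured at once. Its linear-quadratic-Gaussian (LQG) theory rests on an error-perturbation inequality: a precise position record entails a strong random force. However, that force is itself a quadrature of the output field. The inequality does not say how much of it must remain \emph{unknown} to the observer.

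For diffusive records this is a question about Riccati equations. When all channels are accessible, Wiseman and Doherty \cite{WD} found the best such record for stationary LQG control by semidefinite programming. Gaussian detectors with quantum memory can evade back-action, by means of filter cavities \cite{Kim} or of an oscillator of negative mass \cite{Ham,TC}. Bounds valid for all detectors were given by Tsang, Wiseman and Caves \cite{TWC}.

Adaptive counting lies between these classes, and Gaussian bounds need not apply to it. Counting and Gaussian operations produce non-Gaussian gates \cite{GKP}. Grid states resolve both components of a small displacement \cite{DTW}, beat the Gaussian Bayes bound \cite{Han}, and protect oscillators against Gaussian noise \cite{NGJ}. Moreover, sequential measurements attain the quantum Fisher information of a one-parameter family of pure states \cite{ZZJ}; see \cite{Seq} for sensor outputs. Separations between local and joint measurements are known for a single estimation of coherent states \cite{Nis}. We know of no earlier growing lower bound that separates all adaptive counting filters of a fixed time-invariant linear system from the detectors with memory.

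The aim of this paper is to prove such a bound, with the correct exponent. We start with the model example and the results for it. Section 2 defines memoryless observations. Section 3 constructs test operators from the unobserved output, and Section 4 derives from them an error-perturbation inequality for all memoryless records. Section 5 gives the matching detectors.

\subsection{Model example: a displaced oscillator}

Let $[q,p]=\ii$ and let the Hamiltonian vanish. The oscillator is coupled to two observed vacuum channels by $\sqrt\kappa\,q$ and $\sqrt\kappa\,p$, with $\kappa>0$ fixed. It starts in the ground state of $q^2+p^2$ and is displaced by a standard planar Brownian motion $\theta=(B_q,B_p)$. The Langevin equations are
\begin{equation}\label{model}
\dd Q=\dd B_q+\sqrt\kappa\,\dd V_2,\qquad \dd P=\dd B_p-\sqrt\kappa\,\dd V_1 ,
\end{equation}
where $V_1,V_2$ are the back-action noises. From the record up to time $t$ the observer forms an estimate $u(t)\in\mathbb R^2$, at the mean cost
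\begin{equation}\label{cost}
\mathsf J_T=\frac1T\int_0^T\mathbb E|\theta(t)-u(t)|^2\,\dd t .
\end{equation}

Call a detector \emph{memoryless} if it mixes the current outputs with vacuum on beam splitters, adds local oscillators, and applies homodyne detection or counting in each port. All settings may depend on the past record and on $T$. There is no limit on classical memory, on the finite number of ports or on the local oscillator amplitudes.

\begin{theorem}\label{main}
There are $c,T_0>0$, depending only on $\kappa$, such that the following holds for the model \eqref{model}.
\begin{enumerate}
\item[(a)] For $T\ge T_0$, every memoryless detector has $\mathsf J_T\ge c\,(T/\log^5T)^{1/3}$.
\item[(b)] For $T\ge T_0$, a nonadaptive homodyne detector has $\mathbb E|\theta(t)-u(t)|^2\le1+4T^{1/3}$ for all $t\le T$.
\item[(c)] A lossless detector containing one noiseless oscillator has $\mathbb E|\theta(t)-u(t)|^2\le2+2\kappa^{-1/2}$ for all $t\geq0$.
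\item[(d)] Every detector has $\mathbb E|\theta(t)-u(t)|^2\ge\frac37\kappa^{-1/2}$ for $t\ge\kappa^{-1/2}$.
\end{enumerate}
\end{theorem}

Thus the best nondemolition observation improves on the best diffusive, counting or mixed filter by the factor $T^{1/3+o(1)}$. The new assertion is (a). The detector in (c) is the negative-mass scheme of \cite{Ham,TC}, and (d) is a bound of the type given in \cite{TWC}. We include their short proofs.

\subsection{Feedback control example}

Introduce two further particles with positions $\vartheta_1,\vartheta_2$ and momenta $\pi_1,\pi_2$, in an independent centred Gaussian state. Attach two unobserved feedback channels with couplings $q-\pi_2$ and $p+\pi_1$. Their vacuum noise produces the displacement $\theta$, of both $(q,p)$ and $\vartheta$. A coherent control $v$ in these channels replaces $\dd\theta$ by $\dd\theta-v\,\dd t$. With the cost
\[
\mathsf C_T=\mathbb E\int_0^T\big(|\vartheta|^2+|v|^2\big)\,\dd t
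\]
this is a time-invariant LQG problem of the form treated in \cite[Section 5]{Bel07}.

\begin{corollary}\label{control}
The infimum of $\mathsf C_T$ over memoryless detectors and feedback laws is $T^{4/3+o(1)}$. In particular, $\mathsf C_T/T\to\infty$ for each of them. With the detector of Theorem \ref{main}(c), one linear feedback law gives $\mathsf C_T=O(T)$.
\end{corollary}

\section{Quantum Dynamics with Memoryless Trajectories}

\subsection{Observed and hidden outputs}

We allow $n\ge1$ oscillators, with $x=(x_1,\dots,x_{2n})$ and $[x_i,x_k]=\ii J_{ik}$. Here $J$ is the standard symplectic matrix, $x_1=q$ and $x_2=p$. We also write the indices $1,2$ as $q,p$. There is no Hamiltonian. The initial vector $\Psi$ is the product of the ground states and the field vacua, and $\av O=\av{\Psi,O\Psi}$.

A channel $A$ with coupling $\lambda\cdot x$, $\lambda$ real, contributes $J\lambda\,\dd V$ to the Heisenberg increment $\dd X$, where $V=\ii(A^*-A)$. Its output is $\dd A+\lambda\cdot X\,\dd t$. The \emph{observed} channels have as couplings the components of $\Lambda x$, for an arbitrary real matrix $\Lambda$. The \emph{hidden} channels have couplings $\sigma_ix_i$, with all $\sigma_i>0$ and $\sigma_1=\sigma_2=1$. Hence
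\begin{equation}\label{langevin}
\dd X=\dd B+\dd F,\qquad B=J\operatorname{diag}(\sigma)V^{\rm hid},\qquad F=J\Lambda^{\intercal}V^{\rm obs}.
\end{equation}
The target is still $\theta=(B_q,B_p)$. The model example is the case $n=1$, $\Lambda=\sqrt\kappa I$.

The hidden output carries $B$, and also the conjugate process
\begin{equation}\label{Y}
\dd Y=X\,\dd t+\dd W,\qquad W_i=\frac{A_i^{\rm hid}+A_i^{\rm hid*}}{2\sigma_i}.
\end{equation}
Each of $B$ and $Y$ is commutative and commutes with all observed outputs. The process $B$ commutes with $X$ at all times, and all outputs up to time $t$ commute with $X(t)$. Furthermore
\begin{equation}\label{ccr}
[B_k(s),Y_i(t)]=\ii J_{ik}\,(s\wedge t),\qquad B_q(t)\Psi=2\ii\,W_p(t)\Psi .
\end{equation}

Let $\mathcal H_t$ be the space of vectors that are vacuum after time $t$. We use the vacuum It\^o isometry \cite{HP}: an adapted quantum stochastic integral without time term acts on $\Psi$ through its creation part alone, and
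\begin{equation}\label{ito}
\Big\langle\sum_j\int n_j\,\dd A_j^*\,\Psi,\ \sum_j\int n'_j\,\dd A_j^*\,\Psi\Big\rangle=\sum_j\int\av{n_j\Psi,n_j'\Psi}\dd t .
\end{equation}
The part of such a vector integrated after time $s$ is orthogonal to $\mathcal H_s$.

\subsection{Diffusive and counting records}

An \emph{observation} is an increasing family of abelian algebras $\mathcal Z_t$, built from the observed output up to time $t$ and from auxiliary systems of the observer. Estimates $u(t)$ are $\mathcal Z_t$-measurable.

Auxiliary vacuum inputs can be counted as zero rows of $\Lambda$. A beam splitter network is a unitary matrix $M$. Its port $j$ has input $\dd A_j=\sum_iM_{ji}\,\dd A^{\rm obs}_i$ and coupling $\lambda_j\cdot x$, where $\lambda_j\in\mathbb C^{2n}$ is the $j$-th row of $M\Lambda$. The dot product is bilinear. Let $\mu_j$ be the $q$-component of $\lambda_j$. Then
\begin{equation}\label{ports}
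\sum_j\bar\lambda_j\lambda_j^{\intercal}=\Lambda^{\intercal}\Lambda,\qquad
\dd F_p=\sum_j\big(-\ii\mu_j\,\dd A_j^*+\ii\bar\mu_j\,\dd A_j\big).
\end{equation}
Let $N_j$ denote the number process of port $j$.

\begin{definition}
An observation is \emph{memoryless} if its only auxiliary systems are vacuum inputs, used up to the current time, and it records in every port a process
\[
\dd Z_j=a_j\,\dd N_j^{\rm out}+b_j\big(\dd A_j^{\rm out}+\dd A_j^{\rm out*}\big),\qquad a_j^2+b_j^2=1 .
\]
The matrix $M$ and the real numbers $a_j,b_j$ are $\mathcal Z$-predictable processes.
\end{definition}

The case $a_j=0$ is homodyne detection. For $a_j\ne0$ the record is equivalent to counting with local oscillator $b_j/a_j$, whose phase is absorbed in $M$. An inefficient detector is obtained by ignoring some ports, so our lower bounds apply to it too. In terms of the inputs,
\begin{equation}\label{record}
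\dd Z_j=a_j\,\dd N_j+z_j(X)\,\dd A_j^*+z_j(X)^*\,\dd A_j+h_j(X)\,\dd t,
\end{equation}
where
\[
z_j(x)=a_j\lambda_j\cdot x+b_j,\qquad h_j(x)=a_j|\lambda_j\cdot x|^2+2b_j\Re(\lambda_j\cdot x)+\text{const}.
\]
Polynomials in $X$ are symmetrically ordered, and the constant corrects for this ordering. Note that $\nabla h_j=2\Re(\bar z_j\lambda_j)$. We put
\[
r_j(x)=\tfrac12\partial_qh_j(x)=\Re\big(\overline{z_j(x)}\mu_j\big).
\]

All our lower bounds come from one form of the uncertainty relation. Let $G$ be a symmetric operator commuting with the whole record. Then $\av{u_k(t)\Psi,G\Psi}$ is real, first for bounded $u_k(t)$ and then by approximation for every square integrable one. The Schwarz inequality gives
\begin{equation}\label{unc}
\varepsilon_k(t):=\mathbb E\big(B_k(t)-u_k(t)\big)^2\ \ge\ \frac{\big(\Im\av{B_k(t)\Psi,G\Psi}\big)^2}{\|G\Psi\|^2},\qquad k=q,p .
\end{equation}
Any symmetric $G$ built from $Z$, $Y$ and $B$ is allowed. Trial operators on the environment are familiar from quantum metrology \cite{Esc}. Ours depend on the record.

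\section{Quantum Stochastics of the Hidden Output}

Fix a memoryless observation and a large $T$, and put $L=\log T$. Throughout Sections 3 and 4, the constants in $\lesssim$ and $O(\cdot)$, and the meaning of large, depend only on $\Lambda^{\intercal}\Lambda$ and $\sigma$. In particular $\sum_j|\lambda_j|^2\lesssim1$.

\subsection{The unrecorded perturbation}

For $t\ge2$ let $\mathcal G_t$ be the abelian algebra generated by $\mathcal Z_t$ and by $Y(s)$, $s\le t-1$. It commutes with $X(t)$. Because of the delay, it also commutes with the increments of $B$ after time $t-1$. Put
\[
\hat x(t)=\mathbb E[X(t)\mid\mathcal G_t],\qquad \xi(t)=X(t)-\hat x(t).
\]
The process $\hat x$ is a martingale, and we take its left-continuous version. Define
\[
\hat z_j=z_j(\hat x),\qquad \rho_j^2=|\hat z_j|^2+a_j^2|\lambda_j|^2,\qquad k_j=\frac{\Im(\overline{\hat z_j}\mu_j)}{\rho_j^2}.
\]
Ports with $\lambda_j=0$ are omitted from all sums; the others have $\rho_j>0$.

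The combination $\sum_jk_j(\dd Z_j-h_j\,\dd t)$ will serve as an estimate of the perturbation $\dd F_p$. Expanding the square shows that its defect is
\begin{equation}\label{eta}
\eta:=\sum_j\Big(|k_j\hat z_j+\ii\mu_j|^2+k_j^2a_j^2|\lambda_j|^2\Big)=\sum_j\frac{r_j(\hat x)^2}{\rho_j^2}+\chi,
\end{equation}
where
\[
\chi=\sum_j\frac{a_j^2|\lambda_j|^2|\mu_j|^2}{\rho_j^2}\ \le\ \chi_*:=\sum_j\frac{a_j^2|\lambda_j|^4}{\rho_j^2}.
\]
The first term on the right of \eqref{eta} measures the linear sensitivity of the record to $q$. The term $\chi$ is present only for counting. Both $\eta$ and $\chi_*$ are bounded by $\sum_j|\lambda_j|^2$. Set
\[
e(t)=\av{\eta(t)}+\frac1T,\qquad E=\int_3^{T-1}e(t)\,\dd t,\qquad E_*=1+\int_3^{T-1}\av{\chi_*(t)}\dd t .
\]
Thus $\frac12\le E\lesssim T$, $E_*\lesssim T$ and $\int_2^{T-1}e\,\dd t\lesssim E$.

The observer may concentrate the measurement on rare events. The next lemma limits the effect of this, and it is the only source of logarithms.

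\begin{lemma}\label{mom}
Let $w$ be $\mathcal G_t$-measurable, with $0\le w\lesssim1$. Let $\omega$ be either $d\cdot\xi(t)$ for a fixed real unit vector $d$, or $\delta^{-1/2}(B_q(t)-B_q(t-\delta))$ with $0<\delta\le1$. Then
\[
\av{w\,\omega^{2m}}\lesssim L^m\big(\av w+1/T\big),\qquad m=1,2 .
\]
\end{lemma}

\begin{proof}
By \eqref{langevin} and \eqref{Y}, the variable $\omega_0=d\cdot\big(X(t)-Y(t-1)+Y(t-2)\big)$ is centred Gaussian with bounded variance. Also $d\cdot\xi=\omega_0-\mathbb E[\omega_0\mid\mathcal G_t]$. In both cases, therefore, $\omega$ commutes with $w$ and has $\mathrm L^s$ norm $O(\sqrt s)$ for $s\geq2$. H\"older's inequality with exponents $L/(L-1)$ and $L$ gives $\av{w\omega^{2m}}\lesssim L^m\av w^{1-1/L}$. Finally, $y^{1-1/L}\le3(y+1/T)$ for $y\ge0$.
\end{proof}

We shall often use the operator Schwarz inequality. If the $c_i$ lie in an abelian algebra commuting with $\xi$, then
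\begin{equation}\label{cs}
\Big\|\Big(c_0+\sum_{i=1}^{2n}c_i\xi_i\Big)\Psi\Big\|^2\le\Big\langle\Big(\sum_{i=0}^{2n}|c_i|^2\Big)\big(1+|\xi|^2\big)\Big\rangle,\qquad|\xi|^2=\sum_i\xi_i^2 .
\end{equation}

\subsection{Test operators}

The drift $h_j(X(t))$ need not commute with the later record, so it cannot enter $G$. We replace it by an unbiased estimate from the hidden output. Write
\[
Y(t+1)-Y(t)=X(t)+\nu(t).
\]
The vector $\nu(t)$ is linear in the input noises on $[t,t+1]$, and is centred Gaussian with bounded covariance. Define
\[
\tilde h_j(t)=h_j\big(Y(t+1)-Y(t)\big)-\tfrac12\sum_{i,k}\av{\nu_i\nu_k}\partial_i\partial_kh_j ,
\]
where $h_j$ has the settings of time $t$. For weights $g_j$ put
\[
G[g]=\sum_j\int g_j\,\big(\dd Z_j-\tilde h_j\,\dd t\big).
\]

We use real predictable weights which are functions of $\mathcal G_t$ and of $B_q(t)-B_q(t-\delta)$, for a fixed $\delta\le1$. At each time such weights commute with one another, with $X(t)$, with $\tilde h_j(t)$ and with the whole record. Hence $G[g]$ is symmetric and may be used in \eqref{unc}.

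\begin{lemma}\label{test}
Let $\varphi$ be a bounded real deterministic function. Suppose that $\varphi$ and the weights $g_j$ vanish outside $[s,T-1]$, where $s\ge2$. Put
\[
H=\sum_jg_jh_j,\qquad w=\sum_j\Big(|g_j\hat z_j+\ii\varphi\mu_j|^2+g_j^2a_j^2|\lambda_j|^2\Big),
\]
and assume that $S=\int\av{w(1+|\xi|^2)}\dd t$ is finite. Then:
\begin{enumerate}
\item[(i)] The first and second derivatives of $H$ at $\hat x$ are $O(\sqrt w)$.
\item[(ii)] The vector $\Gamma_0=\int\big[\sum_jg_j(\dd Z_j-h_j(X)\dd t)-\varphi\,\dd F_p\big]\Psi$ satisfies $\|\Gamma_0\|^2\le S$.
\item[(iii)] The vector $\Gamma=\big(G[g]-\int\varphi\,\dd F_p\big)\Psi$ is orthogonal to $\mathcal H_s$, and $\|\Gamma\|^2\lesssim S$.
\item[(iv)] If $\varphi=0$, then $\Im\av{B_p(T)\Psi,G[g]\Psi}=-\int\big\langle\sum_jg_jr_j(X)\big\rangle\,\dd t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $n_j(x)=g_jz_j(x)+\ii\varphi\mu_j$. These are affine functions of $x-\hat x$, and the squared moduli of all their coefficients add up to $w$. By \eqref{ports} the vector $\sum_j\bar\mu_j\lambda_j$ is real. Therefore
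\[
\nabla H(x)=2\sum_jg_j\Re\big(\overline{z_j(x)}\lambda_j\big)=2\sum_j\Re\big(\overline{n_j(x)}\lambda_j\big),
\]
and the Schwarz inequality gives (i).

By \eqref{ports} and \eqref{record}, $\Gamma_0=\sum_j\int n_j(X)\,\dd A_j^*\,\Psi$. The predictable unitary $M$ does not affect the isometry \eqref{ito}, so (ii) follows from \eqref{cs}.

Next, $\Gamma=\Gamma_0+\int D(t)\Psi\,\dd t$, where
\[
D=\sum_jg_j\big(h_j(X)-\tilde h_j\big)=-\nabla H(X)\cdot\nu-\tfrac12\sum_{i,k}\big(\nu_i\nu_k-\av{\nu_i\nu_k}\big)\partial_i\partial_kH .
\]
The noise $\nu(t)$ is independent of all operators adapted at time $t$. So $D(t)\Psi$ lies in $\mathcal H_{t+1}\ominus\mathcal H_t$, and by (i) and \eqref{cs} its squared norm is $O(\av{w(1+|\xi|^2)})$. These vectors are orthogonal at times more than one unit apart. Hence $\|\int D\Psi\,\dd t\|^2\le2\int\|D\Psi\|^2\dd t$, which proves (iii).

For (iv), $B_p(T)\Psi$ is orthogonal to $\Gamma_0$ by \eqref{ito}, because it is created in a different channel. Only the increment $\beta=B_p(T)-B_p(t)$ contributes to its product with $D(t)\Psi$. Odd Gaussian moments vanish, so this product is $-\sum_i\av{\partial_iH(X)}\av{\beta\nu_i}$. The first factor is real, and $\Im\av{\beta\nu_i}=\frac12J_{i2}$ by \eqref{ccr}. The imaginary part is thus $-\frac12\av{\partial_qH(X)}$.
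\end{proof}

\subsection{Dark counting ports}

The weights $g_j=r_j(\hat x)/\rho_j^2$ turn the integrand in (iv) into the first term of \eqref{eta}. They miss $\chi$. For example, a counter whose local oscillator cancels the mean field has $\hat z_j=0$. It shows no linear sensitivity to $q$, yet it leaves the perturbation unrecorded.

To obtain $\chi$ we correlate the record with the most recent displacement. The local oscillator could follow that displacement only by measuring $q$, and the next lemma charges such a measurement to $e$.

\begin{lemma}\label{dark}
Let $0<\delta\le1/L$ and $3\le t\le T-1$. Write $\Delta$ for an increment over $[t-\delta,t]$, and put
\[
O=\sum_j\frac{a_j|\lambda_j|^2}{\rho_j^2}\,r_j(X(t)).
\]
Then
\[
\Big|\frac{\av{O\,\Delta B_q}}\delta-\av{\chi(t)}\Big|\lesssim L\Big(e(t)\int_{t-\delta}^te(s)\,\dd s\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The operator $O$ commutes with $\mathcal G_t$, with $\Delta Y$, and with all increments of $B$ in $[t-\delta,t]$. By \eqref{ccr},
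\[
\av{O\,\Delta B_q}=\Re\av{O\Psi,2\ii\,\Delta W_p\Psi}=\ii\av{[O,\Delta W_p]} .
\]
Let $\varphi(s)=s-t+\delta$ on $[t-\delta,t]$, and $\varphi=0$ elsewhere. Integration by parts in \eqref{Y} gives
\[
\Delta W_p=\Delta Y_p-\delta X_p(t)+\int\varphi\,(\dd B_p+\dd F_p).
\]
Since $\partial_qr_j=a_j|\mu_j|^2$, we have $[O,X_p(t)]=\ii\chi(t)$. We may subtract any $\mathcal G_t$-measurable variable inside the commutator. Hence
\[
\av{O\,\Delta B_q}=\delta\av{\chi(t)}+\ii\av{[O,R]},\qquad
R=\int\varphi\Big[\dd F_p-\sum_jk_j\big(\dd Z_j-h_j(\hat x)\,\dd s\big)\Big].
\]

Apply Lemma \ref{test} with $g_j=\varphi k_j$, so that $w=\varphi^2\eta$. Then
\[
R\Psi=-\Gamma_0-\int\big(H(X)-H(\hat x)\big)\Psi\,\dd s .
\]
By (ii) and Lemma \ref{mom}, $\|\Gamma_0\|^2\lesssim\delta^2L\int_{t-\delta}^te$. By (i) and polarization, $H(X)-H(\hat x)$ is a combination of the $\xi_i$ and the $(\xi_i\pm\xi_k)^2$, with coefficients $O(\delta\sqrt\eta)$. By Lemma \ref{mom}, its integral contributes a squared norm $O(\delta^3L^2\int_{t-\delta}^te)$. As $\delta L\le1$, we obtain
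\[
\|R\Psi\|^2\lesssim\delta^2L\int_{t-\delta}^te(s)\,\dd s .
\]

Finally, $|a_j||\lambda_j|^2/\rho_j\le|\lambda_j|$. The squared coefficients of the affine functions $r_j/\rho_j$ of $x-\hat x$ add up to at most $\eta$, by \eqref{eta}. Thus $\|O\Psi\|^2\lesssim\av{\eta(1+|\xi|^2)}\lesssim Le(t)$. The bound $|\av{[O,R]}|\le2\|O\Psi\|\|R\Psi\|$ completes the proof.
\end{proof}

\section{An Error-Perturbation Inequality for Memoryless Records}

We now bound the errors on both sides of $E$. Write $\bar\varepsilon_k=T^{-1}\int_0^T\varepsilon_k(t)\,\dd t$.

\subsection{Accumulation of the perturbation}

\begin{proposition}\label{bulk}
If $E\ge2$, then $\displaystyle\varepsilon_p(T)\gtrsim\frac{E^2}{L^4(E+E_*)}$.
\end{proposition}

\begin{proof}
On $[3,T-1]$ take
\[
g_j(t)=\frac1{\rho_j^2}\Big(r_j(\hat x)+a_j|\lambda_j|^2\,\frac{B_q(t)-B_q(t-\delta)}\delta\Big).
\]
Since $r_j$ is affine, $\mathbb E[r_j(X)\mid\mathcal G_t]=r_j(\hat x)$. By \eqref{eta}, Lemma \ref{dark} and the Schwarz inequality in $t$,
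\[
\int\Big\langle\sum_jg_jr_j(X)\Big\rangle\dd t\ \ge\ \int_3^{T-1}\av\eta\dd t-CL\sqrt\delta\,E\ \ge\ E-1-CL\sqrt\delta\,E .
\]
Choose $\delta=c/L^2$, with $c$ so small that this is at least $E/4$.

In Lemma \ref{test} with $\varphi=0$ we have $w=\sum_jg_j^2\rho_j^2\le2\eta+2\delta^{-1}\chi_*y^2$, where $y=\delta^{-1/2}\Delta B_q$. Using $2y^2\xi_i^2\le y^4+\xi_i^4$ and Lemma \ref{mom}, we get
\[
\|G[g]\Psi\|^2\lesssim LE+\delta^{-1}L^2E_*\lesssim L^4(E+E_*).
\]
Now apply Lemma \ref{test}(iv) and \eqref{unc}.
\end{proof}

\subsection{Loss of resolution}

\begin{proposition}\label{edge}
$\displaystyle\bar\varepsilon_q\gtrsim\Big(\frac T{LE}\Big)^{1/2}$.
\end{proposition}

\begin{proof}
Let $\ell=c\,(T/(LE))^{1/2}$, with $c\le1$ to be chosen. For $t\in[T/4,3T/4]$ the function $\varphi(s)=(\ell-|s-t|)_+$ is supported in $[3,T-1]$, because $\ell\le\sqrt T$. Consider
\begin{equation}\label{tent}
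G=\int\varphi'\,\dd Y_p+\int\varphi\,\dd B_p+G[\varphi k].
\end{equation}
Since $\int\varphi'X_p\,\dd s=-\int\varphi\,(\dd B_p+\dd F_p)$, we have
\[
G\Psi=\int\varphi'\,\dd W_p\,\Psi+\Gamma ,
\]
with $\Gamma$ as in Lemma \ref{test} for $g_j=\varphi k_j$. So $\Gamma\perp\mathcal H_{t-\ell}$ and, by Lemma \ref{mom},
\[
\|\Gamma\|^2\lesssim L\ell^2\int_{t-\ell}^{t+\ell}e(s)\,\dd s .
\]
By Markov's inequality, the last integral is at most $8\ell E/T$ for all $t$ in a subset of $[T/4,3T/4]$ of measure at least $T/4$. For small $c$, these $t$ have $\|\Gamma\|^2\le\ell/16$.

The vector $\int\varphi'\dd W_p\Psi$ has squared norm $\ell/2$, so $\|G\Psi\|^2\le\ell$. By \eqref{ccr},
\[
\Big\langle B_q(t)\Psi,\int\varphi'\,\dd W_p\,\Psi\Big\rangle=-\frac{\ii\ell}2 .
\]
Only $B_q(t)-B_q(t-\ell)$ pairs with $\Gamma$, so $|\av{B_q(t)\Psi,\Gamma}|\le\sqrt\ell\,\|\Gamma\|\le\ell/4$. Now \eqref{unc} gives $\varepsilon_q(t)\ge\ell/16$ for these $t$, and therefore $\bar\varepsilon_q\ge\ell/64$.
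\end{proof}

\subsection{The inequality}

\begin{theorem}\label{ineq}
For each system of Section 2.1 there are $c,T_0>0$, depending only on $\Lambda^{\intercal}\Lambda$ and $\sigma$, such that for $T\ge T_0$ every memoryless observation and every estimate satisfy
\begin{equation}\label{five}
\bar\varepsilon_q^{\,4}\,\big(1+\varepsilon_p(T)\big)\ge\frac{cT}{\log^6T},\qquad\mathsf J_T\ge c\Big(\frac T{\log^6T}\Big)^{1/5}.
\end{equation}
If $n=1$, then moreover
\begin{equation}\label{three}
\mathsf J_T^2\,\big(1+\varepsilon_q(T)+\varepsilon_p(T)\big)\ge\frac{cT}{\log^5T},\qquad\mathsf J_T\ge c\Big(\frac T{\log^5T}\Big)^{1/3}.
\end{equation}
\end{theorem}

\begin{proof}
We have $1+\varepsilon_p(T)\gtrsim E^2/(L^4(E+E_*))$, by Proposition \ref{bulk} if $E\ge2$ and trivially otherwise. Since $E+E_*\lesssim T$, Proposition \ref{edge} gives the first inequality in \eqref{five}.

Let $n=1$. The canonical substitution $(q,p)\mapsto(p,-q)$ preserves the form of the system, the algebras $\mathcal G_t$ and the numbers $\rho_j$. It replaces $\mu_j$ by the other component of $\lambda_j$. Denote the resulting quantities by $\chi'$ and $E'$. Then $\chi_*=\chi+\chi'$, so $E_*\lesssim E+E'$. The claim is invariant under the substitution, so we may assume $E'\le E$. Then $1+\varepsilon_p(T)\gtrsim E/L^4$, and Proposition \ref{edge} gives the first inequality in \eqref{three}.

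Finally, choose $T'\in[T/2,T]$ with $\varepsilon_q(T')+\varepsilon_p(T')\le2\mathsf J_T$. Also $\mathsf J_{T'}\le2\mathsf J_T$. The inequalities just proved, applied at the horizon $T'$, give the two bounds on $\mathsf J_T$.
\end{proof}

This proves Theorem \ref{main}(a). By \eqref{five}, the error still diverges when auxiliary oscillators are added, however strong their couplings and however small their noise levels $\sigma_i>0$.

\section{Application to the Linear Quantum System}

We return to the model example and prove the remaining statements of the Introduction.

\subsection{Filtering with and without memory}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $\ell=T^{1/3}$ and $g=T^{-2/3}$, so that $g\le\kappa$ for large $T$. Split each channel into ports of strengths $g$ and $\kappa-g$. In the ports of strength $\kappa-g$ measure $V$, which reveals their contribution to $F$. In the other two measure the quadratures carrying $Q$ and $P$. After rescaling and subtracting the known part of $F$, these two currents are
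\[
\big(X(0)+\theta+F'\big)\,\dd t+\frac{\dd W'}{2\sqrt g}.
\]
Here $F'$ is the remaining perturbation, of intensity $g$, and $W'$ is standard. Within each component the four terms are independent.

For $t\ge\ell$ let $u(t)$ be the average of the currents over $[t-\ell,t]$. The mean square error of each component is at most
\[
\frac12+\frac\ell3+gT+\frac1{4g\ell}\le\frac12+2T^{1/3}.
\]
For $t<\ell$ take $u(t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Following \cite{Ham,TC}, send the two outputs through a second oscillator $(q',p')$, initially in its ground state, with couplings $-\sqrt\kappa\,q'$ and $\sqrt\kappa\,p'$. The quadratures $V_1,V_2$ leave the first oscillator unchanged, so $\dd Q'=\sqrt\kappa\,\dd V_2$ and $\dd P'=\sqrt\kappa\,\dd V_1$. By \eqref{model}, the commuting pair $K=(Q-Q',P+P')$ obeys $\dd K=\dd\theta$.

Homodyne detection of the final outputs gives the currents
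\[
(K(0)+\theta)\,\dd t+\frac{\dd W'}{2\sqrt\kappa}.
\]
Average them over a window of length $\ell=\kappa^{-1/2}$. Each component then has mean square error $1+\ell/3+1/(4\kappa\ell)\le1+\kappa^{-1/2}$. For $t<\ell$ take $u(t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(d)]
Use \eqref{tent} without its last term, with $\ell=\kappa^{-1/2}$. This $G$ belongs to the hidden output, so it commutes with every record. It equals $\int\varphi'\dd W_p-\int\varphi\,\dd F_p$, and \eqref{unc} gives
\[
\varepsilon_q(t)\ge\frac{\ell^2/4}{\ell/2+2\kappa\ell^3/3}=\frac3{14\sqrt\kappa}.
\]
By symmetry the same holds for $\varepsilon_p(t)$.
\end{proof}

\subsection{Quantum LQG control}

\begin{proof}[Proof of Corollary \ref{control}]
Let $U(t)=\int_0^tv\,\dd s$. The control shifts $X$ by the known vector $-U$. In \eqref{record} this replaces $b_j$ by $b_j-a_j\lambda_j\cdot U$ and adds a known drift. After a change of the port phases and a rescaling of $\dd Z_j$, we have again a memoryless observation of the uncontrolled system. Now $\vartheta=\vartheta(0)+\theta-U$, where $\vartheta(0)$ is centred and independent of $\theta$ and of the record. Theorem \ref{main}(a), applied with $u=U$, gives $\mathsf C_T\ge cT(T/\log^5T)^{1/3}$.

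For the upper bounds, subtract the known shift from the homodyne currents and form the estimate $u$ of (b) or (c). Let $\varepsilon$ be its uniform mean square error bound, and take $v=u-U$. Then $y=\theta-U$ satisfies
\[
\dd y=-y\,\dd t+(\theta-u)\,\dd t+\dd\theta,\qquad v=y-(\theta-u).
\]
Hence $\|y(t)\|_2\le1+\sqrt\varepsilon$ and $\|v(t)\|_2\le1+2\sqrt\varepsilon$, so that $\mathsf C_T=O(T(1+\varepsilon))$.
\end{proof}

\section{Discussion}

Optimizing over the diffusive and counting Bellman equations, even with a free adaptive choice of detector, does not exhaust the nondemolition principle. In the example above, quantum memory decides whether the long-run cost is finite. The same quantity $E$ controls both the unrecorded force and the position resolution of a memoryless record. Balancing the two gives the exponent $1/3$, and photon counting cannot change it.

The bounded error in Theorem \ref{main}(c) uses ideal transmission. Suppose that a fraction $\epsilon\le\frac12$ of the light is lost before the detector. The same construction, with the second oscillator coupled at strength $(1-\epsilon)\kappa$, has error $O(1+\epsilon t)$ for fixed $\kappa$. Part (a) remains valid. At the horizon $T=1/\epsilon$, memory therefore still gains a factor of at least $\epsilon^{-1/3+o(1)}$.

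Three questions are left open. We have not removed the logarithms. We have not determined the dependence of the optimal constant on $\kappa$, and we do not claim that homodyne detection attains that constant. Finally, we do not know whether the exponent $1/5$ for noisy auxiliary oscillators can be raised to $1/3$.

\end{document}
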